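# Too Wide or Too Narrow? When Bandwidth Selection Can Prevent Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a good choice of bandwidth protect a Gaussian kernel density estimator that is refit forever on real data accumulated with its own samples? Fixed bandwidths are known to collapse slowly, and polynomially shrinking bandwidths have been proposed as the cure. We determine exactly when a cure exists, in every dimension, for real data $X$ with a bounded density and finite variance. (a) If $\mathbb E\big[|X|^3\sqrt{\log(2+|X|)}\big]=\infty$, the test loss is almost surely unbounded under every bandwidth selector, even one that knows the real distribution. (b) If this moment is finite, a deterministic schedule keeps the test loss bounded. Given enough real data, the loss can be held within any prescribed $\varepsilon$ of the optimum at all generations simultaneously. The schedule returns to a wide bandwidth on a vanishing fraction of generations. (c) Selectors that never increase the bandwidth have a different exact threshold, just above four moments. For Gaussian tails we locate the window of safe decreasing bandwidths, including the constant at its lower edge. The proposed polynomial rule lies outside this window and accelerates collapse from order $\log\log t$ to order $t^{2/5}$.

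## 1 Introduction

Generative models are increasingly trained on data that earlier models produced. If each generation replaces the old data with its own samples, test loss can grow without bound (Shumailov et al., 2024). If the data instead accumulate, many parametric models remain stable (Gerstgrasser et al., 2024; Dey & Donoho, 2024; Barzilai & Shamir, 2025).

Kazdan et al. (2024) tested this picture in three settings and found a partial exception in kernel density estimation (KDE). With a fixed bandwidth, every generation adds noise, and test loss slowly diverges even under accumulation. They showed that the bandwidth $c(nt)^{-1/5}$, where $nt$ is the number of accumulated data, keeps the variance of the estimator bounded. They concluded that this choice avoids collapse.

Bounded variance rules out only one kind of failure. A narrow kernel gives almost no likelihood to a test point outside the range of the training data, and only the kernel's own noise can extend that range. The bandwidth must be small enough to stop the bulk of the data from spreading, yet large enough to keep the extremes moving outward. We ask for which real distributions these two demands can be met together. Earlier work is discussed in Appendix A.

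Our contributions are as follows.

1. We give a necessary and sufficient moment condition for some bandwidth selector to avoid collapse (Theorem 1).
2. We show that occasional wide bandwidths attain this threshold. They also repair the usual polynomial rule on light-tailed data (Theorem 2).
3. For nonincreasing bandwidths, we find rates of collapse and a second exact threshold, strictly more demanding than the first (Theorems 3 and 5).

## 2 Can Any Bandwidth Selector Prevent Collapse?

### 2.1 Kernel Density Estimation with Accumulating Data

Throughout, the real distribution $P$ on $\mathbb R^d$ has a bounded density $f$, and $X\sim P$ satisfies $\mathbb E|X|^2<\infty$. Let $\varphi_h$ be the density of $\mathcal N(0,h^2I)$.

The first *pool* $D_1$ consists of $n$ independent draws from $P$. At generation $t$, the pool $D_t$ has $nt$ points and empirical measure $\mu_t$. We choose a bandwidth $h_t>0$, fit
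$$p_t=\mu_t*\varphi_{h_t},$$
and add $n$ independent draws from $p_t$ to obtain $D_{t+1}$.

A *selector* is any rule for choosing $h_t$. It may use the whole history, extra randomness and knowledge of $P$. A *schedule* is a deterministic selector. The test loss is
$$L_t=-\int\log p_t\,dP,$$
and we say the process *collapses* if $\sup_tL_t=\infty$. In almost sure statements, $O(1)$ may hide a random constant that does not depend on $t$.

Our results involve the quantities
$$V_t=\sum_{k<t}\frac{h_k^2}{k+1},\qquad R_t=\sum_{k<t}\frac{h_k}{k},\qquad G(r)=\mathbb E(|X|-r)_+^2,\qquad \ell_t=\frac{\log t}{\sqrt{\log\log t}}\quad(t\ge16).$$
Here $V_t$ is the variance that synthetic sampling has added to each coordinate. The function $G$ measures how far test points overshoot a ball of radius $r$.

### 2.2 An Exact Moment Threshold

If every batch were real, two moments would keep the loss bounded at any fixed bandwidth. *What more is needed when all batches after the first are synthetic?*

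**Theorem 1.**

*(a) If $\mathbb E\big[|X|^3\sqrt{\log(2+|X|)}\big]=\infty$, then for every $n$, every selector collapses almost surely.*

*(b) If this moment is finite, then for every $\varepsilon>0$ there is a schedule, not depending on $n$, such that $\sup_tL_t<\infty$ almost surely for every $n$, and*
$$\lim_{n\to\infty}\mathbb P\Big(\sup_{t\ge1}\mathrm{KL}(P\,\|\,p_t)\le\varepsilon\Big)=1.$$

The proof of (a) shows where the threshold comes from. Bounded loss forces bounded bandwidths and $V_\infty<\infty$. Under these constraints the pool has radius $O(\ell_t)$. Test points outside that radius then force $h_t^2\gtrsim G(C\ell_t)$. This is compatible with $V_\infty<\infty$ only under the stated moment condition.

### 2.3 Avoiding Collapse with Occasional Wide Bandwidths

For (b), the pool must fill a ball of radius proportional to $\ell_t$ while gaining only finite variance. Rare large steps accomplish this. Call generation $t$ *wide* if, for some $j\ge4$, we have $2^j\le t<2^{j+1}$ and $j^2$ divides $t$.

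**Theorem 2.** *Let $0<\alpha<1/d$ and $c,H>0$. Let $(b_t)$ be a schedule with $ct^{-\alpha}\le b_t\le H$ and $\sum_tb_t^2/t<\infty$. Set $h_t=H$ at wide generations and $h_t=b_t$ otherwise. Then, with $\kappa=(1-\alpha d)H/28$, almost surely*
$$L_t\le\frac{G(\kappa\ell_t)}{2h_t^2}+O(1).$$

For example, suppose $P(|X|>r)\le C\exp(-r^{1+\delta})$ for some $\delta>0$. Then $G(\kappa\ell_t)$ decays faster than any power of $t$. So the standard bandwidth $b_t=c(nt)^{-1/(d+4)}$ avoids collapse if we reset it to $b_1$ at the wide generations. These make up a fraction $O(1/\log^2t)$ of the first $t$ generations.

## 3 Model Collapse Under Shrinking Bandwidths

Bandwidths are normally reduced as data grow. *Which nonincreasing schedules are safe?* For these, the relevant radius is $\sqrt e\,R_t$.

**Theorem 3.** *Let $(h_t)$ be a nonincreasing schedule. The following hold almost surely.*

*(a) If $R_\infty<\infty$ and $P$ has unbounded support, then $h_t^2L_t$ converges to a limit in $(0,\infty)$.*

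*(b) If $R_\infty=\infty$, then for every $a>\sqrt e$,*
$$L_t\ge\max\Big\{\frac d2\log(1+V_t),\ \frac{G(aR_t)}{4h_t^2}\Big\}-O(1).$$

*(c) If $R_\infty=\infty$, $h_{2t}/h_t\to1$, and $G(aR_t)=O(h_t^2)$ for some $a\in(0,\sqrt e)$, then*
$$L_t=\frac d2\log(1+V_t)+O(1).$$

For data with unbounded support, a safe nonincreasing schedule must therefore satisfy both $\sum h_t/t=\infty$ and $\sum h_t^2/t<\infty$.

Each of the four KDE datasets of Kazdan et al. (2024) is a bounded shape plus isotropic Gaussian noise. The next corollary applies to all of them, with $\sigma$ equal to the noise level.

**Corollary 4.** *Suppose $\log P(|X|>r)\sim-r^2/(2\sigma^2)$. For nonincreasing schedules with the following forms at large $t$, the loss behaves almost surely as shown. Here $K\in(0,\infty)$ is random.*

| Bandwidth $h_t$ | Test loss $L_t$ |
|---|---|
| $c(\log t)^{-s}$, $0\le s<\frac12$ | $\frac d2(1-2s)\log\log t+O(1)$ |
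| $c(\log t)^{-1/2}$ | $\frac d2\log\log\log t+O(1)$ |
| $c(\log t)^{-s}$, $\frac12<s\le1$ | bounded |
| $c/(\log t\,\sqrt{\log\log t})$, $c>\sigma/\sqrt e$ | bounded |
| $c/(\log t\,\sqrt{\log\log t})$, $c<\sigma/\sqrt e$ | at least a positive power of $\log t$ |
| $c(\log t)^{-s}$, $s>1$ | $\sim K(\log t)^{2s}$ |
| $c(nt)^{-1/5}$ | $\sim Kt^{2/5}$ |

The first row with $s=0$ is the fixed bandwidth, and the last row is its proposed remedy. The remedy does keep the variance finite, but its test loss diverges much faster.

Requiring monotonicity costs about one moment.

**Theorem 5.** *Some nonincreasing selector avoids collapse with positive probability if and only if $\int_0^\infty\sqrt{G(r)}\,dr<\infty$. In that case, some nonincreasing schedule avoids collapse almost surely.*

This condition holds if $\mathbb E|X|^{4+\delta}<\infty$, and it implies $\mathbb E|X|^4<\infty$. Student distributions illustrate the three cases. With $3$ degrees of freedom, every selector collapses. With $4$, collapse is avoidable, but only by sometimes increasing the bandwidth. With $5$, a nonincreasing schedule suffices.

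## 4 Can a Schedule Rescue the Other Workflows?

Kazdan et al. (2024) also study two workflows that fit each KDE to only $n$ points. *Replace* uses the latest batch, and *accumulate-subsample* uses a uniform subsample of the pool. Neither admits a safe schedule.

**Proposition 6.** *Under replace and under accumulate-subsample, every schedule collapses almost surely, for every $n$ and $P$.*

## 5 Discussion

For Gaussian KDE, whether accumulation can prevent collapse is decided by one moment of the real distribution. Synthetic data play two roles: they blur the bulk of the distribution, and they are the only source of coverage in its tails. Occasional wide bandwidths provide much more coverage per unit of added variance than nonincreasing bandwidths can.

Our results are asymptotic and concern the population test loss; we report no experiments. Several of the divergences are too slow to see in a hundred generations, and a finite test set can miss the tail points that cause the others. We assume a Gaussian kernel, one scalar bandwidth per generation and no fresh real data. We leave open the critical case $c=\sigma/\sqrt e$ in Corollary 4 and the best rate in $n$ in Theorem 1(b).

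## Impact Statement

This work is theoretical. It shows that stable low-order moments of a self-generated dataset do not guarantee stable likelihood on real data, which matters when choosing what to monitor in such pipelines.

## Appendix A. Related Work

The accumulation guarantees of Gerstgrasser et al. (2024), Dey & Donoho (2024) and Barzilai & Shamir (2025) are parametric. Wang et al. (2026) and Khelifa et al. (2026) study recursive training with a continuing supply of real data. Our setting is that of Kazdan et al. (2024, Section 2.2 and Appendix C). They also state that replace diverges under any bandwidth selector, and they give an argument for constant bandwidths.

The closest mathematical results come from Bayesian predictive resampling, where the same process is run one point at a time. Hilbert (2026) and Christensen et al. (2026) prove almost sure weak convergence under shrinking bandwidths. Battiston & Cappello (2025) treat a recursive variant. Hilbert also proves that the limit is compactly supported, so the compactness behind Theorem 3(a) is his discovery. To our knowledge, these works do not study the test loss on the real distribution or which selectors control it. For independent data, Hall (1987) showed that the Kullback–Leibler loss of a KDE depends on how the tails of the kernel compare with those of the density.

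With a fixed bandwidth, the pool is a batched form of the measure-valued Pólya urn of Mailler & Marckert (2016) and Janson (2018). We borrow their Fourier martingale in Lemma 8. In logarithmic time the pool behaves like a branching random walk, and $\sqrt e=\inf_{\lambda>0}e^{\lambda^2/2}/\lambda$ is the classical speed of that walk (see Biggins, 1977). The principle that local speeds add when variances decrease appears in Fang & Zeitouni (2011). Controlling the test loss also requires lower bounds on the fitted density at all locations and all generations, which we develop in Appendix C.

## Appendix B. Lower Bounds on the Test Loss: Mathematical Results and Proofs

Let $\mathcal F_t$ be the history up to and including the choice of $h_t$. Let $\rho_t=\max_{y\in D_t}|y|$. Conditioning one generation at a time gives
$$\mathbb E\int|y|^2\,d\mu_t=\mathbb E|X|^2+d\,\mathbb EV_t.\tag{1}$$

**Lemma 7.** *Let $p$ be a Gaussian KDE with centers $D$, empirical measure $\mu$, bandwidth $h$ and test loss $L$. There is a constant $C=C(P)$ such that:*

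*(a) $L\ge d\log h$;*

*(b) $L\ge\mathbb E\operatorname{dist}(X,D)^2/(4h^2)-C$, and in particular $L_t\ge G(\rho_t)/(4h_t^2)-C$;*

*(c) $L\ge-\log\sup_A\mu(A)-C$, where $A$ ranges over translates of the unit cube.*

*Proof.* Part (a) follows from $p\le(2\pi h^2)^{-d/2}$. For the other parts we use Gibbs' inequality: every density $\tilde p$ satisfies $-\int\log\tilde p\,dP\ge-\log\|f\|_\infty$.

For (b), take $\tilde p=\mu*\varphi_{\sqrt2h}$ and note that $p(x)\le2^{d/2}\tilde p(x)\exp(-\operatorname{dist}(x,D)^2/(4h^2))$.

For (c), let $w(x)=(1+|x|)^{-d-1}$ and take $\tilde p=pw/\int pw$. We have $\int pw\le C\sup_A\mu(A)$ and $\mathbb E|\log w(X)|<\infty$. ∎

**Lemma 8.** *For any selector bounded by a constant $H$, almost surely $L_t\ge\frac d2\log(1+V_t)-O(1)$.*

*Proof.* Let $\psi_t$ be the characteristic function of $\mu_t$, and let $|\xi|\le1/(2H)$. Put
$$a_k=1-e^{-h_k^2|\xi|^2/2},\qquad\Pi_t=\prod_{k<t}\Big(1-\frac{a_k}{k+1}\Big).$$
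Since $h_k^2|\xi|^2/4\le a_k\le1/8$, we have $t^{-1/8}\le\Pi_t\le e^{-|\xi|^2V_t/4}$.

Because $\mathbb E[\psi_{k+1}\mid\mathcal F_k]=(1-a_k/(k+1))\psi_k$, the process $M_t=\psi_t(\xi)/\Pi_t$ is a martingale. From $|e^{i\xi\cdot y}-1|\le|\xi||y|$ and (1),
$$\mathbb E|M_{k+1}-M_k|^2\le C|\xi|^2k^{-7/4}(1+\log k).$$
By Doob's inequality, $M^*(\xi)=\sup_t|M_t-M_1|$ satisfies $\mathbb EM^*(\xi)\le C|\xi|$.

Esseen's (1968) inequality states that $\sup_A\mu_t(A)\le C_{d,H}\int_{|\xi|\le1/(2H)}|\psi_t(\xi)|\,d\xi$. Also $\sup_{v\ge0}v^{d/2}e^{-|\xi|^2v/4}\le C|\xi|^{-d}$. Therefore
$$\sup_t\,V_t^{d/2}\sup_A\mu_t(A)\le C+C\int_{|\xi|\le1/(2H)}|\xi|^{-d}M^*(\xi)\,d\xi.$$
The right side has finite expectation. Lemma 7(c) completes the proof. ∎

**Lemma 9.**

*(a) For any selector bounded by $H$, we have $\rho_t=O(\ell_t)$ almost surely on $\{V_\infty<\infty\}$.*

*(b) For any nonincreasing selector and any $a>\sqrt e$, almost surely $\rho_t\le aR_t+O(1)$.*

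*Proof.* Fix a unit vector $\theta$.

(a) Let $Z_t(\lambda)=\int e^{\lambda\theta\cdot y}\,d\mu_t$. Then
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]=Z_k\Big(1+\frac{e^{\lambda^2h_k^2/2}-1}{k+1}\Big).$$
Convexity gives $e^{\lambda^2h_k^2/2}-1\le(h_k^2/H^2)e^{\lambda^2H^2/2}$. Take $\lambda_j=\sqrt{\log j}/H$. Then $Z_t(\lambda_j)e^{-\sqrt j\,V_t/H^2}/Z_1(\lambda_j)$ is a nonnegative supermartingale in $t$, started at $1$. It ever exceeds $e^j$ with probability at most $e^{-j}$. By Borel–Cantelli, for all large $j$,
$$\lambda_j\max_{y\in D_{2^j}}\theta\cdot y\le\log(n2^j)+j+\lambda_j\rho_1+\sqrt j\,V_\infty/H^2.$$
Applying this in the $2d$ coordinate directions gives $\rho_{2^j}=O(j/\sqrt{\log j})$. Since $\rho_t$ is nondecreasing, (a) follows.

(b) Let $\Phi_t=h_t\log\sum_{y\in D_t}e^{\theta\cdot y/h_t}$, which is at least $\max_{D_t}\theta\cdot y$. The $\ell^p$ norm of a vector decreases in $p$, and $h_{k+1}\le h_k$. Hence
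$$\Phi_{k+1}\le\Phi_k+h_k\log A_k,\qquad A_k=\frac{\sum_{D_{k+1}}e^{\theta\cdot y/h_k}}{\sum_{D_k}e^{\theta\cdot y/h_k}}.$$
Here $\mathbb E[A_k\mid\mathcal F_k]=1+\sqrt e/k$. Since $h_k/h_1\le1$, Jensen's inequality gives
$$\mathbb E\big[A_k^{h_k/h_1}\mid\mathcal F_k\big]\le\exp\big(\sqrt e\,h_k/(kh_1)\big).$$
Thus $\exp((\Phi_t-\Phi_1-\sqrt eR_t)/h_1)$ is a nonnegative supermartingale, and so it is almost surely bounded. Apply this to a finite set of directions for which $\max_\theta\theta\cdot y\ge(\sqrt e/a)|y|$ for all $y$. ∎

**Proof of Theorem 1(a).** For any $\kappa>0$, we have $\sum_{t:\kappa\ell_t\le u}1/t\asymp u\sqrt{\log u}$ as $u\to\infty$. Hence $\sum_t(u-\kappa\ell_t)_+^2/t\asymp u^3\sqrt{\log u}$. By Tonelli's theorem,
$$\sum_{t\ge16}\frac{G(\kappa\ell_t)}t<\infty\iff\mathbb E\big[|X|^3\sqrt{\log(2+|X|)}\big]<\infty.\tag{2}$$

Suppose a selector has bounded loss with positive probability. By Lemma 7(a), there is a constant $H$ for which the event $\{\sup_tL_t<\infty,\ \sup_th_t\le H\}$ has positive probability. Modify the selector to use $H$ from the first time it would exceed $H$. This changes nothing on the event, so we may assume $h_t\le H$ always.

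On this event, almost surely, Lemma 8 gives $V_\infty<\infty$. Lemma 9(a) then gives $\rho_t\le\kappa\ell_t$ for all large $t$ and some random $\kappa$. By Lemma 7(b), $G(\kappa\ell_t)=O(h_t^2)$. The series in (2) therefore converges, so the moment is finite. ∎

## Appendix C. Upper Bounds on the Test Loss: Mathematical Results and Proofs

### C.1 Setup

In this appendix $(h_t)$ is a schedule. Constants may depend on $d$, $P$ and the schedule, but not on $n$.

Let $\epsilon_k$ be independent Bernoulli variables with means $1/(k+1)$, and put $W_{s,t}=\sum_{k=s}^{t-1}\epsilon_kh_k^2$. Let $Q_{s,t}$ be the law of $\sqrt{W_{s,t}}$ times an independent standard Gaussian vector, and let $q_{s,t}=Q_{s,t}*\varphi_{h_t}$. Then
$$\mathbb E[\mu_t\mid\mathcal F_s]=\mu_s*Q_{s,t},\qquad\mathbb E[p_t\mid\mathcal F_s]=\mu_s*q_{s,t}.$$
A *box* is a product of intervals, and $B(x,g)=x+[-g,g]^d$.

### C.2 Comparing the Pool with Its Conditional Mean

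**Lemma 10.** *Let $j\ge j_0(d)$ and $T=2^j$. With probability at least $1-2^{-j}$, for all $t\in[T,2T]$ and all boxes $B$,*
$$\mu_t(B)\ge(1-j^{-2})(\mu_T*Q_{T,t})(B)-j^5/T.$$

*Proof.* Condition on $\mathcal F_T$ and fix $t$. For $u\ge0$, write $S_k(u)=\sum_{y\in D_k}u(y)$. The $n$ new points are conditionally independent, so
$$\mathbb E\big[e^{-S_{k+1}(u)}\mid\mathcal F_k\big]\le\exp\Big(-S_k\Big(u+\tfrac1k\,\varphi_{h_k}*(1-e^{-u})\Big)\Big).$$

Let $\eta=j^{-3}$. Define $u_t=\eta1_B$ and, recursively, $u_k=u_{k+1}+\frac{1-\eta}k\,\varphi_{h_k}*u_{k+1}$. For $k\ge T$ we have $u_k\le\eta t/k\le2\eta$, so $1-e^{-u_k}\ge(1-\eta)u_k$. Iterating the display gives
$$\mathbb E\big[e^{-S_t(u_t)}\mid\mathcal F_T\big]\le e^{-S_T(u_T)}.$$

Expanding the recursion gives $S_T(u_T)=\eta\sum_{m\ge0}(1-\eta)^m\Lambda_m(B)$, where
$$\Lambda_m=nT\sum_{T\le k_1<\dots<k_m<t}\frac{\mu_T*\varphi_{h_{k_1}}*\dots*\varphi_{h_{k_m}}}{k_1\cdots k_m}.$$
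The measure $\Lambda_m$ has mass at most $nT/m!$, and $\sum_m\Lambda_m=nt\,\mu_T*Q_{T,t}$.

Put $\Lambda=\sum_{m\ge1}(1-\eta)^m\Lambda_m$. Let $N(B)$ count the points added to $B$ between generations $T$ and $t$. We have shown that $\mathbb E[e^{-\eta N(B)}\mid\mathcal F_T]\le e^{-\eta\Lambda(B)}$. By Markov's inequality,
$$\mathbb P\big(N(B)<\Lambda(B)-nj^5/2\mid\mathcal F_T\big)\le e^{-nj^2/2}.$$

The measure $\Lambda$ is absolutely continuous and has mass at most $nT$. Cut each axis into at most $nT$ intervals whose slabs have $\Lambda$-mass at most $1$. The endpoints determine at most $(nT+1)^{2d}$ open boxes. Every box $B$ contains one of these, $B'$ (possibly empty), with $\Lambda(B\setminus B')\le2d$.

For $j\ge j_0(d)$ and every $n$, we have $(T+1)(nT+1)^{2d}e^{-nj^2/2}\le2^{-j}$. Outside an event of this probability, for all $t$ and $B$,
$$nt\,\mu_t(B)\ge\sum_{m\ge0}(1-\eta)^m\Lambda_m(B)-2d-nj^5/2.$$
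Finally, $(1-\eta)^m\ge1-j^{-2}$ for $m\le j$, and the terms with $m>j$ have total mass at most $nT/j!\le n$. Divide by $nt$. ∎

Let $E_J$ be the event that Lemma 10 holds for every $j\ge J$. Then $\mathbb P(E_J)\ge1-2^{1-J}$.

Suppose $u$ is a mixture of indicators of boxes with total weight $w$. Integrating Lemma 10 gives the same inequality for $\int u\,d\mu_t$, with error $wj^5/T$. The function $Q_{s,t}*1_B$ is such a mixture, with weight $1$. We can therefore iterate backward over dyadic blocks, using $\prod_{i\ge j}(1-i^{-2})=1-1/j$. On $E_J$, for all $j\ge J$, $t\ge2^j$ and boxes $B$,
$$\mu_t(B)\ge\tfrac12(\mu_{2^j}*Q_{2^j,t})(B)-Cj^52^{-j}.\tag{3}$$

For the rest of this appendix, assume
$$ct^{-\alpha}\le h_t\le H,\qquad\gamma:=\alpha d\in(0,1).\tag{4}$$
Call a scale $g_j>0$ *available* at level $j$ if $h_k\ge g_j$ for at least $2^j/(2j^2)$ generations $k\in[2^j,2^{j+1})$.

**Lemma 11.**

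*(a) For $s\le t$, we have $\max_zq_{s,t}(z)=q_{s,t}(0)\le Cs^\gamma(1+\log s)^{d/2}(1+V_t)^{-d/2}$.*

*(b) If $g_j$ is available and $t\ge2^{j+1}$, then $Q_{2^j,t}$ and $q_{2^j,t}$ both dominate the density*
$$c'j^{-2}(1+V_t)^{-d/2}e^{-|z|^2/(2g_j^2)}.$$

*Proof.* (a) Let $\sigma^2=W_{s,t}+h_t^2$, so that $q_{s,t}(0)\le\mathbb E\sigma^{-d}$. Let $\tau=\min\{k\ge s:\epsilon_k=1\}$. Then $\mathbb P(\tau\ge k)=s/k$ for $k\ge s$, and $\sigma\ge c\tau^{-\alpha}$ whether or not $\tau<t$. Choosing $r>1$ with $r\gamma<1$ gives $(\mathbb E\sigma^{-dr})^{1/r}\le Cs^\gamma$.

Put $\Delta=V_t-V_s=\mathbb EW_{s,t}$. Chernoff's bound gives $\mathbb P(W_{s,t}<\Delta/2)\le e^{-\Delta/(8H^2)}$. For $\Delta\ge1$, split on this event and apply Hölder's inequality to obtain $\mathbb E\sigma^{-d}\le Cs^\gamma(1+\Delta)^{-d/2}$. For $\Delta<1$ the same bound is immediate. Conclude using $1+V_t\le(1+\Delta)(1+H^2\log s)$.

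(b) With probability at least $1-e^{-1/(4j^2)}\ge1/(8j^2)$, some $k\in[2^j,2^{j+1})$ has both $h_k\ge g_j$ and $\epsilon_k=1$. Condition on the first such $k$. Then $W_{2^j,t}\ge g_j^2$, and its conditional mean is at most $H^2+V_t$. So with probability at least $1/(16j^2)$,
$$g_j^2\le W_{2^j,t}\le W_{2^j,t}+h_t^2\le3H^2+2V_t.$$
Every centered isotropic Gaussian density with variance in this range is at least a constant times $(1+V_t)^{-d/2}e^{-|z|^2/(2g_j^2)}$. ∎

An isotropic Gaussian density is a product of unimodal functions. It is therefore a mixture of indicators of boxes, with weight equal to its maximum. Hence $q_{s,t}(x-\cdot)$ is such a mixture with weight $q_{s,t}(0)$.

Repeat the iteration that gave (3), now starting from $\varphi_{h_t}(x-\cdot)$. Block $i$ contributes error $i^52^{-i}q_{\min(2^{i+1},t),t}(0)$. By Lemma 11(a), on $E_J$, for all $j\ge J$, $t\ge2^j$ and $x$,
$$p_t(x)\ge\Big(1-\frac1j\Big)(\mu_{2^j}*q_{2^j,t})(x)-\frac{Cj^{5+d}\,2^{-(1-\gamma)j}}{(1+V_t)^{d/2}}.\tag{5}$$

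The next lemma says that once a region is well populated, its likelihood is controlled at every later generation.

**Lemma 12.** *Let $0<\beta<1-\gamma$, let $g_j$ be available for all large $j$, and let $0\le r_j\uparrow\infty$. Suppose $J$ is sufficiently large, $E_J$ holds, and*
$$\mu_{2^j}(B(x,g_j))\ge2^{-\beta j}\quad\text{for all }j\ge J\text{ and }|x|\le r_j.\tag{6}$$
*Put $\iota(x)=\min\{j\ge J:r_j\ge|x|\}$. Then for $m\ge J$, $2^{m+1}\le t<2^{m+2}$ and all $x$,*
$$-\log p_t(x)\le\frac d2\log(1+V_t)+\iota(x)+C+\frac{(|x|-r_m+\sqrt dH)_+^2}{2h_t^2}.$$

*Proof.* If $|x|\le r_m$, take $j=\iota(x)\le m$. By (5), (6) and Lemma 11(b),
$$(1+V_t)^{d/2}p_t(x)\ge c''j^{-2}2^{-\beta j}-Cj^{5+d}2^{-(1-\gamma)j}\ge2^{-j}$$
when $J$ is large.

If $|x|>r_m$, then $\iota(x)>m$. Apply (6) at level $m$ to the point $r_mx/|x|$. Since $\mu_t\ge\mu_{2^m}/4$, the measure $\mu_t$ has mass at least $2^{-m-2}$ within distance $|x|-r_m+\sqrt dH$ of $x$. This mass alone gives the bound, because $h_t\le H$. ∎

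### C.3 Proof of Theorem 2

The wide generations add at most $2H^2\sum_{j\ge4}j^{-2}\le H^2$ to $V_\infty$, so $V_\infty<\infty$. The scale $g_j=H$ is available for $j\ge4$. Put $\beta=(1-\gamma)/2$ and $v_j(x)=\mu_{2^j}(B(x,H))$, and take $J$ large.

*One step outward.* Work on $E_J$. Let $j'>j\ge J$ and $|x'-x|\le H\sqrt{\log j}$. By Lemma 11(b), for every $y\in B(x,H)$,
$$Q_{2^j,2^{j'}}(B(x',H)-y)\ge c''j^{-2}e^{-(\sqrt{\log j}+2\sqrt d)^2/2}\ge2j^{-3}.$$
So (3) gives $v_{j'}(x')\ge j^{-3}v_j(x)-Cj^52^{-j}$. In particular,
$$v_j(x)\ge2^{-\beta j/2}\quad\Longrightarrow\quad v_{j'}(x')\ge j^{-4}2^{-\beta j/2}.\tag{7}$$

*A starting point.* By (1) and Markov's inequality, with probability at least $1-C/J^2$, half the mass of $\mu_{2^J}$ lies in the ball of radius $J$. In that case some $x_0$ with $|x_0|\le J$ has $v_J(x_0)\ge c''J^{-d}\ge2^{-\beta J/2}$.

*Iteration.* Set $j_0=J$ and $j_{i+1}=j_i+\lceil(8/\beta)\log_2j_i\rceil$. Then $j_{i+1}\le2j_i$ and $j_i^{-4}2^{-\beta j_i/2}\ge2^{-\beta j_{i+1}/2}$. By induction on $i$, (7) shows that for $j_i<j\le j_{i+1}$,
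$$v_j(x)\ge2^{-\beta j_{i+1}/2}\ge2^{-\beta j}\quad\text{whenever }|x-x_0|\le H\sum_{l\le i}\sqrt{\log j_l}.$$
For $l\le i$ we have $j_{l+1}-j_l\le(13/\beta)\sqrt{\log j_l}\sqrt{\log j}$. The radius above is therefore at least $(\beta H/13)(j-J)/\sqrt{\log j}$. Since $\kappa=\beta H/14$, condition (6) holds with $r_j=\kappa j/\sqrt{\log j}$ from some deterministic level $J'\ge J$ onward.

Apply Lemma 12 with $J'$. We have $\iota(x)\le C(1+|x|^2)$, and $r_m-\sqrt dH\ge\kappa\ell_t$ for large $t$. Thus for every $\delta>0$ there are $C_\delta$ and $t_\delta$, independent of $n$, such that with probability at least $1-\delta$,
$$-\log p_t(x)\le C_\delta(1+|x|^2)+\frac{(|x|-\kappa\ell_t)_+^2}{2h_t^2}\quad\text{for all }t\ge t_\delta\text{ and all }x.\tag{8}$$
Integrate against $P$ and let $\delta\downarrow0$. ∎

### C.4 Proof of Theorem 1(b)

Take $\alpha=1/(2d)$ and a value of $H$ to be fixed below, and let $\kappa$ be as in Theorem 2. By (2), we can choose $\omega_t\uparrow\infty$ and $t_1\ge16$ such that $\sum_{t\ge t_1}\omega_tG(\kappa\ell_t)/t\le H^2$. Apply Theorem 2 with
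$$b_t^2=\min\big\{H^2,\ H^2t^{-2\alpha}+\omega_tG(\kappa\ell_t)1_{t\ge t_1}\big\}.$$
Then $G(\kappa\ell_t)/h_t^2\to0$, so the loss is almost surely bounded for every $n$. Moreover $V_\infty\le C_dH^2$.

For the limit in $n$, we compare $p_t$ with its mean $\bar p_t=P*q_{1,t}$. This density does not depend on $n$ and is bounded by $\|f\|_\infty$.

*Step 1: the mean is close to $P$.* Let $k(\sigma)=\mathrm{KL}(P\,\|\,P*\varphi_\sigma)$. For $\sigma\le1$, partition $\mathbb R^d$ into cubes $A$ of side $\sigma$. On each cube, $f*\varphi_\sigma\ge c_dP(A)/\sigma^d$. Hence for $r\ge1$ and $u\in(0,1)$,
$$P(f*\varphi_\sigma\le u)\le Cur^d+\mathbb E|X|^2/r^2.$$
Taking $r=u^{-1/(d+2)}$ shows that the functions $\log(f*\varphi_\sigma)$, $\sigma\le1$, are uniformly integrable under $P$. They converge to $\log f$ $P$-almost everywhere as $\sigma\to0$. So $k$ is bounded on $(0,1]$ and $k(\sigma)\to0$. For $\sigma\ge1$, Jensen's inequality gives $k(\sigma)\le C\sigma^2$.

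It follows that $k(\sigma)\le\varepsilon/4+C_\varepsilon\sigma^2$ for all $\sigma$, where $C_\varepsilon$ depends only on $P$ and $\varepsilon$. By convexity of KL,
$$\mathrm{KL}(P\,\|\,\bar p_t)\le\varepsilon/4+C_\varepsilon(V_\infty+H^2).$$
Fix $H$ so that this is at most $\varepsilon/2$.

*Step 2: $\Delta_n:=\sup_{t,x}(\bar p_t(x)-p_t(x))_+$ tends to $0$ in probability.* Fix $T=2^J$. By induction on $t$ and the law of large numbers, $\mu_t$ converges weakly in probability to $P*Q_{1,t}$ as $n\to\infty$. The limit has a density, so the convergence is uniform over boxes. Let $\eta_n$ be the largest discrepancy over all boxes and all $t\le T$.

Write each kernel as a mixture of boxes. This gives $|p_t-\bar p_t|\le C_T\eta_n$ for $t\le T$. By Lemma 11(a), it also gives $|\mu_T*q_{T,t}-\bar p_t|\le C_T\eta_n$ for all $t>T$. On $E_J$, inequality (5) now yields
$$\Delta_n\le C_T\eta_n+\|f\|_\infty/J+CJ^{5+d}2^{-J/2}.$$
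Let $n\to\infty$, and then $J\to\infty$.

*Step 3: passing to logarithms.* Fix $\delta>0$. Enlarge $t_\delta$ so that the last term in (8) has $P$-mean at most $\varepsilon/8$ for $t\ge t_\delta$. For the finitely many $t<t_\delta$, Jensen's inequality gives
$$-\log p_t(x)\le C\Big(1+|x|^2+\int|y|^2d\mu_t\Big),$$
and (1) controls the last term uniformly in $n$. So with probability at least $1-2\delta$, for all $t$ and $x$,
$$\log\frac{\bar p_t(x)}{p_t(x)}\le C'(1+|x|^2)+e_t(x),\qquad e_t\ge0,\quad\int e_t\,dP\le\varepsilon/8,$$
where $C'$ does not depend on $n$.

By Step 1, the nonnegative functions $\log(\|f\|_\infty/\bar p_t)$ have bounded $P$-means. Hence $\sup_tP(\bar p_t\le u)\to0$ as $u\downarrow0$. Choose $u$ so that $\int_{\{\bar p_t\le u\}}C'(1+|x|^2)\,dP\le\varepsilon/8$ for all $t$.

On $\{\bar p_t>u\}$ we have $p_t/\bar p_t\ge1-\Delta_n/u$. When $\Delta_n<u$, we conclude that
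$$\sup_t\mathrm{KL}(P\,\|\,p_t)\le\tfrac34\varepsilon-\log(1-\Delta_n/u).$$
Step 2 completes the proof, since $\delta$ is arbitrary. ∎

## Appendix D. Shrinking Bandwidths and Other Workflows: Mathematical Results and Proofs

**Proof of Theorem 3(a).** By Lemma 9(b), the closure $S$ of $\bigcup_tD_t$ is compact. Bounding $p_t$ above and below using the nearest center gives
$$0\le L_t-\frac{\int\operatorname{dist}(x,D_t)^2\,dP}{2h_t^2}-\frac d2\log(2\pi h_t^2)\le\log(nt).$$
Monotonicity and $R_\infty<\infty$ imply $h_t\log t\to0$. By dominated convergence, $h_t^2L_t\to\frac12\int\operatorname{dist}(x,S)^2\,dP$. This limit is finite, and it is positive because $P$ has unbounded support. ∎

**Proof of Theorem 3(b).** Since $R_t\to\infty$, Lemma 9(b) gives $\rho_t\le aR_t$ eventually. Apply Lemmas 7(b) and 8. ∎

**Proof of Theorem 3(c).** Lemma 8 gives the lower bound. For the upper bound, fix $a<b<b'<\sqrt e$. Put $H=h_1$ and $g_j=h_{2^{j+1}}$, which is an available scale. Since $h_{2t}/h_t\to1$, condition (4) holds with $\alpha$ as small as we like. We verify (6) with $r_j=bR_{2^j}$.

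*Moving at speed $b'$.* Fix an integer $M\ge2$, and put $s=M\log2$ and $\nu=\lfloor\sqrt e\,s\rfloor$. As $j\to\infty$, the following hold over the generations $k\in[2^j,2^{j+M})$:

- $h_k/g_j\to1$ uniformly;
- $\sum_k\epsilon_k$ converges in law to $\mathrm{Poisson}(s)$;
- $(R_{2^{j+M}}-R_{2^j})/g_j\to s$.

Suppose that
$$|x'-x|\le b'(R_{2^{j+M}}-R_{2^j})\tag{9}$$
and $y\in B(x,g_j)$. Keep only the event $\sum_k\epsilon_k=\nu$. Uniformly in $x,x',y$, we obtain
$$Q_{2^j,2^{j+M}}\big(B(x',g_{j+M})-y\big)\ge e^{-s}\frac{s^\nu}{\nu!}(2\pi\nu)^{-d/2}\exp\Big(-\frac{(b's+2\sqrt d)^2}{2\nu}\Big)-o(1).$$
By Stirling's formula, as $M\to\infty$ the main term equals
$$2^{-M}\exp\Big(\frac{e-b'^2}{2\sqrt e}\,s+o(s)\Big).$$
Since $b'<\sqrt e$, we can fix $M$ so that the probability is at least $8\cdot2^{-M}$ for all large $j$.

*Filling the ball.* Let $N_j(x)=2^j\mu_{2^j}(B(x,g_j))$. Almost surely some $E_J$ holds. By (3), for all large $j$ and all $x,x'$ satisfying (9),
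$$N_{j+M}(x')\ge4N_j(x)-C2^Mj^5.$$
So for large $j$, the bound $N_j(x)\ge2^{j/M}$ implies $N_{j+M}(x')\ge2^{(j+M)/M}$.

Lemma 9(b) gives $\rho_{2^j}=O(j)$, so $2^{o(j)}$ boxes $B(x,g_j)$ cover $D_{2^j}$. For every large $j$, some $x_j$ therefore has $N_j(x_j)\ge2^{j/M}$.

Start the induction from $M$ consecutive large values of $j$. At every later level, $N_j\ge2^{j/M}$ on a ball of radius $b'R_{2^j}-O(1)$ centered at one of these $M$ starting points. Eventually this ball contains $\{|x|\le bR_{2^j}\}$. This is (6) with $\beta=1-1/M$. Choose $\alpha$ so that $\gamma<1/M$.

*Integrating the loss.* Apply Lemma 12. For $t<2^{m+2}$ we have $R_t-R_{2^m}\le2H$, so $r_m-\sqrt dH\ge aR_t$ for large $t$. The last term of the lemma thus has $P$-mean at most $G(aR_t)/(2h_t^2)=O(1)$.

It remains to check that $\int\iota\,dP=J+\sum_{j\ge J}P(|X|>r_j)$ is finite. By Markov's inequality and the bound $h_{2^j}\le2(R_{2^j}-R_{2^{j-1}})$,
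$$P(|X|>bR_{2^j})\le\frac{G(aR_{2^j})}{(b-a)^2R_{2^j}^2}\le\frac{Ch_{2^j}^2}{R_{2^j}^2}\le2CH\Big(\frac1{R_{2^{j-1}}}-\frac1{R_{2^j}}\Big).$$
The sum telescopes. ∎

**Proof of Corollary 4.** The tail assumption gives $\log G(r)\sim-r^2/(2\sigma^2)$.

In the first three rows, $R_t$ grows at least as fast as a multiple of $\log\log t$. Hence $G(R_t)=o(h_t^2)$, and Theorem 3(c) applies with $a=1$.

In the next two rows, $V_\infty<\infty$ and $R_t\sim2c\sqrt{\log\log t}$. Therefore
$$G(aR_t)/h_t^2=(\log t)^{2-2a^2c^2/\sigma^2+o(1)}.$$
Take $a$ close to $\sqrt e$ and apply Theorem 3(c) or 3(b), respectively.

The last two rows follow from Theorem 3(a). ∎

**Proof of Theorem 5.** For necessity, we may assume that $P$ has unbounded support, since otherwise the integral is finite. As in the proof of Theorem 1(a), we may also assume $h_1\le H$.

On the event of bounded loss, Lemmas 8 and 7(b) give $V_\infty<\infty$ and $G(\rho_t)=O(h_t^2)$. Monotonicity then gives $h_t\to0$, and hence $\rho_t\to\infty$. By Lemma 9(b), $R_t\to\infty$ and $\rho_t\le2R_t$ eventually. So for large $t$,
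$$\int_{R_t}^{R_{t+1}}\sqrt{G(2r)}\,dr\le\frac{h_t}t\sqrt{G(2R_t)}=O(h_t^2/t).$$
Summing over $t$ gives $\int_0^\infty\sqrt G<\infty$.

For sufficiency, define
$$g(r)=\int_0^\infty e^{-u}\sqrt{G((r-u)_+)}\,du.$$
This function is positive, nonincreasing and integrable on $[0,\infty)$. It satisfies $g\ge\sqrt G$ and $g(r+\delta)\ge e^{-\delta}g(r)$ for $\delta\ge0$.

Define the schedule recursively by $h_t=g(R_t)$. Then $R_t\to\infty$, since otherwise $h_t$ would be bounded below and $\sum h_t/t$ would diverge. It follows that $h_t\downarrow0$. Because $R_{2t}-R_t\le h_t$, we have $h_{2t}/h_t\to1$. Moreover,
$$V_\infty\le\sum_tg(R_t)(R_{t+1}-R_t)\le e^{g(0)}\int_0^\infty g<\infty.$$
Since $G(R_t)\le h_t^2$, Theorem 3(c) with $a=1$ gives bounded loss. ∎

**Proof of Proposition 6.** Each fitted KDE has $n$ centers. Since $f$ is bounded, the mean squared distance from $X$ to any $n$ points is at least some $c_n>0$. By Lemma 7(a) and (b), the loss is unbounded unless all $h_t$ lie in a compact subinterval of $(0,\infty)$. Assume that they do, so that $V_t\to\infty$.

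Under replace, $\mathbb Ep_t$ is $P$ convolved with a Gaussian of variance $\sum_{k\le t}h_k^2$. Under accumulate-subsample, the empirical measure of the subsample has conditional mean $\mu_t$, so $\mathbb Ep_t=P*q_{1,t}$. In both cases $\sup_x\mathbb Ep_t(x)\to0$, using Lemma 11(a) in the second.

Hence $\int p_t\,dP\to0$ in mean, and so almost surely along a subsequence. By Jensen's inequality, $L_t\ge-\log\int p_t\,dP$, which tends to infinity along that subsequence. ∎
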